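\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{mathtools,amssymb,amsthm,bm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\vpi}{\bm{\pi}}
\newcommand{\slack}{\operatorname{sl}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hel}{\operatorname{hel}}

\title{The Sample Complexity of Learning Nash Policies in\\ Constrained Markov Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained Markov Potential Games (CMPGs) model agents that pursue individual goals under shared safety constraints. Alatur, Ramponi, He and Krause showed that an $\eps$-Nash policy can be learned from $\tO(\eps^{-3})$ samples with a generative model, and from $\tO(\eps^{-5})$ samples if exploration must be safe. We give an algorithm that explores safely, starting from one strictly feasible policy, and uses $\tO(\eps^{-3})$ samples. We then prove that no algorithm with polynomial dependence on the number of agents has a smaller exponent. This lower bound holds even without constraints and for mixed policies, so it also settles the exponent for Markov Potential Games. For cooperative CMPGs with one constraint, logarithmically many agents and small $\eps$, our bounds meet at $\widetilde\Theta(H^7SA/(\eps^3\zeta^2))$. Here $H$ is the horizon, $S$ the number of states, $A$ the number of actions per agent and $\zeta$ the Slater constant.
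\end{abstract}

\section{Introduction}

In a Markov Potential Game (MPG), one function records what every agent gains from a unilateral change of policy. The agents can therefore reach an approximate equilibrium by improving their policies in turn. It takes about $1/\eps$ improvements to reach an $\eps$-Nash policy, and about $1/\eps^2$ samples to find each one. The resulting $\eps^{-3}$ rate of \citet{song} is, to our knowledge, still the best among algorithms that scale polynomially with the number $n$ of agents.

\citet{alatur} added coupled constraints to this model. For one constraint, their sample complexity bounds have the leading terms
\begin{equation}\label{eq:old}
\tO\Big(\frac{nH^8S\sum_iA_i}{\eps^3\zeta^2}\Big)\ \text{(generative model)},\qquad
\tO\Big(\frac{nH^{10}S^2\sum_iA_i}{\eps^5c^2}\Big)\ \text{(safe exploration)}.
\end{equation}
The second bound assumes that a policy with slack $c\le\zeta$ is supplied for every best-response problem along the way. Two questions remain. Does safe exploration require more samples? And could a learner that reuses its data across improvements beat $\eps^{-3}$? Our contributions are as follows:
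\begin{enumerate}[leftmargin=*]
\item We give an algorithm for $k$ constraints whose sample complexity has the leading term $\tO(knH^7S\sum_iA_i/(\eps^3\zeta^2))$ in both settings (Section~\ref{sec:upper}). For safe exploration, this saves a factor of $SH^3/\eps^2$ over \eqref{eq:old}, and only one strictly feasible policy is needed.
\item We prove that $\widetilde\Omega(H^5SA/\eps^3)$ samples are necessary in unconstrained cooperative MPGs with logarithmically many agents (Section~\ref{sec:lower}). This matches the upper bound of \citet{song}.
\item With one constraint, we raise the lower bound to $\widetilde\Omega(H^7SA/(\eps^3\zeta^2))$ (Section~\ref{sec:lower}). It holds for learners that have a generative model, and our safe algorithm attains it for small $\eps$.
\end{enumerate}

\section{Related Work}

\textbf{Markov Potential Games:} \citet{leonardos} analyze independent policy gradient, and \citet{etesami} gives recent guarantees for decentralized learning. The coordinate ascent method of \citet{song} uses $\tO(\Phi_{\max}H^3S\sum_iA_i/\eps^3)$ episodes, where $\Phi_{\max}$ bounds the range of the potential. Their lower bound is $\Omega(\sum_iA_i/\eps^2)$ and applies to pure equilibria. The rate $\eps^{-2}$ is attainable at a cost proportional to $\prod_iA_i$ \citep{liu21}, so an $\eps^{-3}$ lower bound requires a large joint action space. We know of no earlier lower bound for this problem with an exponent above $2$.

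\textbf{Constrained Markov Decision Processes:} \citet{vaswani} determine the single-agent sample complexity with a generative model in the discounted setting. \citet{liu26} obtain $\tO(H^5SA/(\eps^2\zeta^2))$ episodes online, for one constraint. Our cost per best response has this same order. Their method returns a mixture of policies and does not keep every episode feasible. The methods of \citet{bura} and \citet{huang} do keep every episode feasible, but their sample complexity is quadratic in $S$. Our solver is safe, uses only Markov policies, and has a leading term linear in $S$.

\textbf{Constrained Markov Games:} We keep the model and the outer loop of \citet{alatur}. \citet{jordan} remove the need to take turns, at the price of a higher power of $1/\eps$ and without safe exploration.

\textbf{Lower Bounds for Local Search:} \citet{babichenko} prove noiseless query lower bounds for mixed equilibria of potential games; see also \citet{hubacek}. From these works we borrow the idea of a hidden path with a backward slope beside it. From the former we also borrow imitation incentives and the use of many players to make mixed strategies concentrate. Noiseless queries can only account for a factor of $1/\eps$, since best-response dynamics attains this. Our construction additionally hides the continuation of the path under the noise at every stage. Multiplying the length of a chain by a statistical cost per link is also the strategy of \citet{arjevani} for stochastic optimization, in dimension polynomial in $1/\eps$.

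\section{Background and Problem Definition}

\textbf{Notation:} We write $[n]=\{1,\dots,n\}$. A tilde on $O$, $\Omega$ or $\Theta$ hides factors polylogarithmic in the problem parameters and in $1/\delta$.

\subsection{Constrained Markov Potential Games}

There are $n$ agents, $S$ states and $H$ steps, and agent $i$ has $A_i$ actions. The initial state has law $\mu$, and the transitions are $P_h(\cdot|s,a)$ for joint actions $a$. The rewards $r_{i,h}(s,a)$, $i\in[n]$, and costs $c_{j,h}(s,a)$, $j\in[k]$, lie in $[0,1]$.

\textbf{Policies and Values:} A joint policy $\vpi=(\pi_1,\dots,\pi_n)$ consists of Markov policies that randomize independently. For a reward or cost $l$, let $V^l(\vpi)=\E^{\vpi}\sum_{h=1}^Hl_h(s_h,a_h)$.

\textbf{Potential Function:} We assume that some function $\Phi$ satisfies
\[
V^{r_i}(\pi_i',\vpi_{-i})-V^{r_i}(\vpi)=\Phi(\pi_i',\vpi_{-i})-\Phi(\vpi)\qquad\text{for all }i,\vpi,\pi_i'.
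\]
Let $\Phi_{\max}=\max\{1,\max\Phi-\min\Phi\}$. Changing one policy at a time shows that $\Phi_{\max}\le nH$. The game is \emph{cooperative} if all $r_i$ coincide, and then $\Phi_{\max}\le H$.

\textbf{$\eps$-Nash Policy:} Given thresholds $\alpha_j\in[0,H]$, the \emph{slack} of $\vpi$ is $\slack(\vpi)=\min_j(\alpha_j-V^{c_j}(\vpi))$. A policy is \emph{feasible} if its slack is nonnegative. A feasible $\vpi$ is an \emph{$\eps$-Nash policy} if $V^{r_i}(\pi_i',\vpi_{-i})\le V^{r_i}(\vpi)+\eps$ for every $i$ and every feasible $(\pi_i',\vpi_{-i})$.

\textbf{Learning:} As in \citet{alatur}, only the transitions are unknown. A \emph{sample} is one transition, so an episode costs $H$ samples. A \emph{generative model} returns a sample from any requested $P_h(\cdot|s,a)$. Exploration is \emph{safe} if every episode is played with a feasible joint policy. We count samples only, and assume that linear and convex programs are solved exactly.

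\subsection{Constrained Markov Decision Processes}

Fix $\vpi_{-i}$ and average the rewards, costs and transitions over it. Agent $i$ then faces a Constrained Markov Decision Process (CMDP), which is the case $n=1$ of the model above. We write $x=(h,s,a)$ for its triples. The \emph{occupancy measure} $q^\pi(x)$ is the probability that $\pi$ visits $x$, and $q_h^\pi(s)=\sum_aq^\pi(h,s,a)$. Occupancy measures form a polytope on which values are linear. Each point $q$ of the polytope is realized by the Markov policy $\pi_h(a|s)\propto q(h,s,a)$ \citep{altman}.

\section{Learning in Unknown Constrained Markov Potential Games}\label{sec:upper}

We use the strict feasibility condition of \citet{alatur}.

\begin{assumption}\label{ass:slater}
The agents know a number $\zeta>0$ with $\zeta\le\min_i\min_{\vpi_{-i}}\max_{\pi_i}\slack(\pi_i,\vpi_{-i})$.
\end{assumption}

Algorithm~\ref{alg:outer} is coordinate ascent in which every iterate keeps a slack of at least
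\[
\Delta=\frac{\eps\zeta}{20H}.
\]
The current iterate can then serve as the safe baseline for the next best response.

\begin{algorithm}[ht]
\caption{Coordinate ascent with a margin}\label{alg:outer}
\begin{algorithmic}[1]
\Require $\eps,\delta$, and a joint policy $\vpi$ (with slack at least $\gamma_0$ for safe exploration)
\State $\pi_1\gets\textsc{Solve}(\pi_1,\gamma_0)$ in the CMDP induced by $\vpi_{-1}$.
\Loop
\For{$i=1,\dots,n$}
\State $\pi_i'\gets\textsc{Solve}(\pi_i,\Delta)$ in the CMDP induced by $\vpi_{-i}$.
\State Estimate $V^{r_i}(\pi_i',\vpi_{-i})$ and $V^{r_i}(\vpi)$ to within $\eps/8$ by playing both policies.
\EndFor
\State If some estimated gain exceeds $\eps/2$, set $\pi_i\gets\pi_i'$ for one such $i$. Otherwise return $\vpi$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:slater} hold, and let $\eps\in(0,1]$ and $\delta\in(0,1)$. In each setting below, with probability at least $1-\delta$, Algorithm~\ref{alg:outer} returns an $\eps$-Nash policy and has the stated properties.
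\begin{enumerate}[label=(\alph*)]
\item With a generative model and an arbitrary initial policy, the number of samples is
\[
\tO\Big(\frac{k\,\Phi_{\max}H^6S\sum_iA_i}{\eps^3\zeta^2}\Big).
\]
\item Without a generative model, suppose that the initial policy has slack at least a known $\gamma_0\in(0,\zeta]$. Then exploration is safe, and the number of samples is
\[
\tO\Big(\big(k+\eps S(1+\zeta)\big)\frac{\Phi_{\max}H^6S\sum_iA_i}{\eps^3\zeta^2}+\frac{H^5S^2A_1}{\gamma_0\min\{\zeta,1\}}\Big).
\]
\end{enumerate}
\end{theorem}

The next two subsections describe \textsc{Solve} for a CMDP with $A$ actions, a baseline $b$ of slack at least $\gamma\le\zeta$, and failure probability $\delta$. With a generative model the baseline is unused and we set $\gamma=\Delta$. For a large absolute constant $C_0$, put
\[
L=C_0\log\frac{2kH^2SA}{\eps\gamma\delta},\qquad \beta=5SL,\qquad \iota=8kL,\qquad \tau=\frac{\Delta}{H\log(2A)}.
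\]
The proofs are in Appendix~\ref{app:upper}.

\subsection{Generative model}

Draw $M(x)=\lceil100\iota H^3/\Delta^2\rceil$ samples at every triple, and form the empirical model $\widetilde P$. For $\lambda\in\mathbb R_+^k$, start from $J^\lambda_{H+1}=0$ and define
\begin{equation}\label{eq:soft}
\begin{gathered}
Q^\lambda(x)=r(x)-\sum_j\lambda_jc_j(x)+\widetilde P_xJ^\lambda_{h+1},\\
J_h^\lambda(s)=\tau\log\sum_ae^{Q^\lambda(h,s,a)/\tau},\qquad \pi^\lambda_h(a|s)\propto e^{Q^\lambda(h,s,a)/\tau}.
\end{gathered}
\end{equation}
\textsc{Solve} returns $\pi^{\lambda^*}$, where
\begin{equation}\label{eq:dual}
\lambda^*\in\arg\min_{\lambda\ge0}\Big\{\E_{s\sim\mu}J_1^\lambda(s)+\sum_j\lambda_j(\alpha_j-2\Delta)\Big\}.
\end{equation}
This is the dual of an entropy-regularized CMDP \citep[cf.][]{ying}. Regularization places the solution in a $k$-parameter family of Markov policies. A union bound over the multipliers, as in \citet{vaswani}, therefore suffices.

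\subsection{Safe exploration without a generative model}

Let $N(x)$ count the visits to $x$. Call $x$ \emph{known} if $N(x)>4H\beta$. The model $\widehat P$ uses the empirical transitions at known triples. As in \citet{rmax}, it moves from unknown triples to an absorbing sink. All rewards, costs, bonuses and values are zero at the sink. Hats denote quantities computed in $\widehat P$. For a target $u>0$, define
\[
w(x)=\min\Big\{\frac1H,\frac{4\beta}{N(x)}\Big\},\quad U(\pi)=\sum_x\hat q^\pi(x)w(x),\quad
\mathcal C=\{\pi:\widehat V^{c_j}(\pi)\le\alpha_j+H\sqrt u\ \ \forall j\}.
\]
Bonuses of order $1/N$ come from \citet{menard}. Algorithm~\ref{alg:explore} finds an uncertain policy in $\mathcal C$ by linear programming and blends it with the baseline. Related blending arguments appear in \citet{huang} and \citet{stepmix}.

\begin{algorithm}[ht]
\caption{\textsc{Explore}$(b,\gamma,u)$}\label{alg:explore}
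\begin{algorithmic}[1]
\State Reset the counts. Set $v=\min\{u/2,\ \gamma\sqrt u/(20H^2)\}$.
\Loop\ (updating $N,\widehat P,U,\mathcal C$ after each episode)
\If{$U(b)>v$} play $b$ for one episode.
\ElsIf{some $\pi\in\mathcal C$ has $U(\pi)>u$}
\State Set $p=v/U(\pi)$ and $\omega_h(s)=p\hat q_h^\pi(s)/\big((1-p)\hat q_h^b(s)+p\hat q_h^\pi(s)\big)$, with $0/0=0$.
\State Play $\sigma_h(\cdot|s)=(1-\omega_h(s))b_h(\cdot|s)+\omega_h(s)\pi_h(\cdot|s)$ for one episode.
\Else\ stop.
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

In this setting, \textsc{Solve}$(b,\gamma)$ has four steps.
\begin{enumerate}[leftmargin=*]
\item Run \textsc{Explore}$(b,\gamma,u_1)$ with $u_1=(\min\{\zeta,1\}/(24H))^2$. Let $b'$ maximize the slack in the resulting model $\widehat P$.
\item Run \textsc{Explore}$(b',\zeta/2,u_2)$ with $u_2=\frac{\Delta}{1000H^2}\min\{1,S\Delta/k\}$. Freeze the counts and the set of known triples.
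\item Replay the sequence of policies from step 2. At a known $x$, form $\widetilde P_x$ from the first $M(x)=\lceil N(x)/8\rceil$ new samples. At an unknown $x$, let $\widetilde P_x$ lead to the sink.
\item Return $\pi^{\lambda^*}$, defined by \eqref{eq:soft} and \eqref{eq:dual}.
\end{enumerate}

\textbf{Remark:} Step 1 needs only coarse accuracy, which is why the small slack $\Delta$ of the baseline affects only a lower-order term. Step 3 restores independence between the layers of the model, like the subsampling of \citet{li24}.

\section{Can the Cubic Rate Be Improved?}\label{sec:lower}

Coordinate ascent discards its data after each improvement. We now show that, in the worst case, no other use of the data gives a better exponent.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $H\ge2$, let $n$ be a multiple of $3$, and let $0<\eps\le H/n^{14}$. Consider cooperative games with $n$ agents, $S$ states and $A$ actions per agent. Suppose that an algorithm draws at most $N$ samples from a generative model, and returns an $\eps$-Nash policy with probability at least $2/3$ on every game in the class below.
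\begin{enumerate}[label=(\alph*)]
\item For games without constraints, if $S\ge6$, $A\ge4$ and $n\ge C\log(H^2SA/\eps)$, then
\[
N\ge\frac{H^5SA}{Cn^{38}\eps^3}.
\]
\item For games with one constraint that satisfy Assumption~\ref{ass:slater}, if $\zeta\le H/12$, $S\ge2n$, $A\ge n$ and $n\ge C\log(H^3SA/(\eps\zeta))$, then
\[
N\ge\frac{H^7SA}{Cn^{38}\eps^3\zeta^2}.
\]
This holds even if each agent is given a policy that has slack at least $\zeta$ against all policies of the others.
\end{enumerate}
\end{theorem}

Choosing the smallest admissible $n$ makes $n^{38}$ polylogarithmic. Together with Theorem~\ref{thm:upper} and $\Phi_{\max}\le H$, this gives the following.

\begin{corollary}
For no $c>0$ can $\eps$-Nash policies of MPGs be learned from $\operatorname{poly}(n,H,S,A)\,\eps^{-3+c}$ samples. In the setting of Theorem~\ref{thm:lower}(b), with logarithmic $n$ and $\eps\le1$, the minimax sample complexity is $\widetilde\Theta(H^7SA/(\eps^3\zeta^2))$. If also $\eps S(1+\zeta)\le1$ and $\gamma_0\ge\Delta$, this rate is attained with safe exploration and without a generative model.
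\end{corollary}

\textbf{Remark:} For $H=2$ and $S=6$, the construction is a single identical-interest normal-form game with Bernoulli payoffs. Thus $O(\log(1/\eps))$ players with four actions each already require $\widetilde\Omega(\eps^{-3})$ noisy payoff queries.

The proof is in Appendix~\ref{app:lower}. The agents form three groups, called registers, and must recover a sequence of about $1/\eps$ random strings, called keys. While two registers hold consecutive keys, the third can move freely, and only a signal of size about $\eps$ points it to the next key. Each key therefore costs about $1/\eps^2$ samples.

The main difficulty is to exclude mixed equilibria between the path and its surroundings. Two extra agents play a coordination game for this purpose. When they are close to its mixed equilibrium, the slope along the path is reversed rather than cancelled.

For part (b), we move the signal into the cost, where it is smaller by a factor of order $\zeta/H$. It may then happen that only one agent has a reason to reduce the cost. We let this agent point out the next move, and reward the others for following it.

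\section{Conclusion}

The exponent of $1/\eps$ for learning Nash policies with polynomial dependence on $n$ is three. This holds with or without constraints, and with or without safe exploration. For cooperative games with logarithmically many agents, the dependence on $H$, $S$, $A$ and $\zeta$ is also tight. Our bounds do not determine the dependence on $n$ or $k$, and we have not optimized the power of $n$ in Theorem~\ref{thm:lower}. It is also open whether the term $\eps S(1+\zeta)$ in Theorem~\ref{thm:upper}(b) is necessary.

\appendix
\part*{Supplementary Material}

\section{Learning in Unknown Constrained Markov Potential Games (Section~\ref{sec:upper})}\label{app:upper}

Theorem~\ref{thm:upper} follows from a guarantee for the single-agent solver.

\begin{lemma}[CMDP solver]\label{lem:solve}
Suppose that some policy $\pi^\dagger$ has slack at least $\zeta$. With probability at least $1-\delta$, \textsc{Solve} returns a policy with slack at least $\Delta$ whose reward is within $\eps/4$ of the best feasible reward. With a generative model it uses $\tO(kH^6SA/(\eps^2\zeta^2))$ samples. Without one, it explores safely and uses an additional
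\[
\tO\Big(\frac{H^5S^2A}{\min\{\gamma,\Delta\}\min\{\zeta,1\}}\Big)\quad\text{samples.}
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Give each call of \textsc{Solve} and each estimate the failure probability $\delta\eps/(20n^2H)$. By Hoeffding's inequality, an estimate takes $\tO(H^2/\eps^2)$ episodes. With probability at least $1-\delta$, the initial call and everything in the first $4nH/\eps+1$ rounds succeed.

On this event, induction shows that all iterates after line 1, and all $(\pi_i',\vpi_{-i})$, have slack at least $\Delta$. Hence every baseline is valid and every evaluated policy is feasible. An update raises $\Phi$ by more than $\eps/4$, so there are at most $4\Phi_{\max}/\eps+1$ rounds. In the last round, each $\pi_i'$ gains at most $3\eps/4$ and is within $\eps/4$ of a best feasible response. The output is therefore an $\eps$-Nash policy. Summing the costs in Lemma~\ref{lem:solve} and using $1/\min\{\zeta,1\}\le(1+\zeta)/\zeta$ gives both bounds.
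\end{proof}

We need two lemmas to prove Lemma~\ref{lem:solve}. Let $P^\circ$ equal the true kernel at known triples and lead to the sink at unknown ones. Write $q^\circ$ and $V^\circ$ for its occupancies and values, and put $U^\circ(\pi)=\sum_xq^{\circ\pi}(x)w(x)$. A value without the superscript $l$ stands for any of $l=r,c_1,\dots,c_k$. A \emph{mixture} is a finite convex combination of policies. We extend values, $U$ and $U^\circ$ linearly to mixtures, which occur only in the analysis.

\begin{lemma}[Exploration]\label{lem:explore}
Let $\slack(b)\ge\gamma$ and $u\in\{u_1,u_2\}$, so that $H\sqrt u\le1/24$. With probability at least $1-\delta/4$, \textsc{Explore}$(b,\gamma,u)$ is safe and stops after
\[
\tO\Big(HS^2A\Big(\frac1u+\frac{H^2}{\gamma\sqrt u}\Big)\Big)
\]
episodes. At that time:
\begin{enumerate}[label=(\roman*)]
\item every feasible mixture has $U^\circ\le3u$;
\item every policy that is feasible or lies in $\mathcal C$ has $|V-\widehat V|\le H\sqrt u$;
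\item every policy has $|V-V^\circ|\le H^2U^\circ$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Evaluation]\label{lem:eval}
Fix the known triples, counts $1\le M(x)\le e^L$ and two policies. Form $\widetilde P$ from independent samples with these counts, and let $W(\pi)=\sum_{x\ \mathrm{known}}q^{\circ\pi}(x)/M(x)$. With probability at least $1-\delta/4$, the two policies and all $\pi^\lambda$ with $\|\lambda\|_1\le4H/\zeta$ satisfy
\[
|V^\circ-\widetilde V|\le3H\sqrt{\iota W}+4H\iota W.
\]
\end{lemma}

We also use a standard martingale bound. For adapted $Z_t\in[0,1]$ with conditional means $\bar Z_t$, each of the inequalities
\begin{equation}\label{eq:mart}
\textstyle\sum_tZ_t\le2\sum_t\bar Z_t+L,\qquad \sum_tZ_t\ge\frac12\sum_t\bar Z_t-L
\end{equation}
holds for all partial sums with probability at least $1-e^{-L}$. This follows from Ville's inequality, since $\E e^Z\le e^{2\E Z}$ and $\E e^{-Z}\le e^{-\E Z/2}$.

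\begin{proof}[Proof of Lemma~\ref{lem:solve}]
\textbf{1. Data collection:} Consider safe exploration first. After step 1, Lemma~\ref{lem:explore}(ii) gives $\pi^\dagger$ an empirical slack of at least $\zeta-\zeta/24$. Thus $b'\in\mathcal C$ and $\slack(b')\ge\zeta-\zeta/12$. Steps 2 and 3 are therefore safe too.

Apply the first inequality in \eqref{eq:mart} to the visits to $x$ in step 2, and the second to those in step 3. The sums of conditional means agree, so step 3 visits $x$ at least $N(x)/4-5L/4$ times. A known $x$ has $N(x)>20L$, so this is at least $M(x)$. This holds for all $x$ with probability at least $1-\delta/4$.

We may generate step 3 by drawing an i.i.d.\ list of successors for each $x$ in advance. Then $\widetilde P_x$ uses the first $M(x)$ entries of its list. Hence Lemma~\ref{lem:eval} applies conditionally on steps 1 and 2.

Put $R=U^\circ/(3u_2)$. Lemma~\ref{lem:explore}, the bound $W\le2U^\circ/\beta$ and the choice of $u_2$ give
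\begin{equation}\label{eq:R}
R\le1\ \text{on feasible mixtures},\qquad \iota W\le\frac{\Delta^2R}{100H^2},\qquad |V-V^\circ|\le\frac{\Delta R}{200}.
\end{equation}
With a generative model, declare all triples known. Then \eqref{eq:R} holds with $R\equiv1$.

Let $\pi^*$ be an optimal feasible policy. Let $\bar\pi$ have the true occupancy measure $(1-3\Delta/\zeta)q^{\pi^*}+(3\Delta/\zeta)q^{\pi^\dagger}$. It has slack at least $3\Delta$ and reward at least $V^r(\pi^*)-3\Delta H/\zeta$. By Lemma~\ref{lem:eval} and \eqref{eq:R}, the policies $\pi^\dagger$, $\bar\pi$ and all $\pi^\lambda$ with $\|\lambda\|_1\le4H/\zeta$ satisfy
\begin{equation}\label{eq:err}
|V-\widetilde V|\le0.3\Delta\sqrt R+0.045\Delta R\le\Delta(1+R)/4.
\end{equation}

\textbf{2. Planning:} Let $\mathcal H(\pi)\in[0,H\log A]$ be the expected sum, in $\widetilde P$, of the entropies of $\pi_h(\cdot|s_h)$ outside the sink. Consider the problem
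\begin{equation}\label{eq:primal}
\max_\pi\ \widetilde V^r(\pi)+\tau\mathcal H(\pi)\quad\text{subject to}\quad\widetilde V^{c_j}(\pi)\le\alpha_j-2\Delta\ \ \forall j.
\end{equation}
It is a concave program in the occupancy measure. By \eqref{eq:err}, $\bar\pi$ satisfies its constraints, and $\pi^\dagger$ does so with margin at least $\zeta/2$. Strong duality therefore holds. The objective lies in $[0,2H]$, so optimal multipliers have $\ell_1$-norm at most $4H/\zeta$.

Telescoping \eqref{eq:soft} shows that the Lagrangian at $(\pi,\lambda)$ equals the objective in \eqref{eq:dual} minus $\tau\widetilde\E^\pi\sum_h\KL(\pi_h(\cdot|s_h)\|\pi_h^\lambda(\cdot|s_h))$. So \eqref{eq:dual} is the dual problem, and the only occupancy measure maximizing the Lagrangian is that of $\pi^\lambda$. It follows that $\tilde\pi=\pi^{\lambda^*}$ solves \eqref{eq:primal}.

\textbf{3. Constraint violation:} Let $z=\max\{0,-\slack(\tilde\pi)\}$. The mixture with weight $\zeta/(\zeta+z)$ on $\tilde\pi$ and the rest on $\pi^\dagger$ is feasible. Hence $R(\tilde\pi)\le1+z/\zeta$. If $z>0$, then \eqref{eq:err} gives
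\[
z\le-2\Delta+\frac\Delta2+\frac{\Delta z}{4\zeta}<z,
\]
a contradiction. So $R(\tilde\pi)\le1$, the error in \eqref{eq:err} is at most $\Delta/2$, and $\slack(\tilde\pi)\ge\Delta$.

\textbf{4. Reward sub-optimality:} By optimality in \eqref{eq:primal} and $\tau\mathcal H\le\Delta$,
\[
V^r(\tilde\pi)\ge V^r(\bar\pi)-2\Delta\ge V^r(\pi^*)-5\Delta H/\zeta=V^r(\pi^*)-\eps/4.
\]

\textbf{5. Sample complexity:} A generative model is called $\tO(kH^4SA/\Delta^2)$ times. Without one, step 1 takes $\tO(H^4S^2A/(\min\{\gamma,\Delta\}\min\{\zeta,1\}))$ episodes. Since $H^2/(\zeta\sqrt{u_2})\le1/u_2+H^4/\zeta^2$, steps 2 and 3 take
\[
\tO\Big(\frac{kH^3SA}{\Delta^2}+\frac{H^3S^2A}{\Delta}+\frac{H^5S^2A}{\zeta^2}\Big)
\]
episodes. The bound for step 1 dominates the last two terms. Multiplying by $H$ completes the proof.
\end{proof}

\subsection{Proofs of auxiliary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:explore}]
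\textbf{1. Comparing the models:} By the method of types, the empirical law $\hat p$ of $N$ samples from a law $p$ on $S$ points satisfies $\Pr[N\KL(\hat p\|p)>\beta]\le(N+1)^Se^{-\beta}$. So, except with probability $HSAe^{-2L}$, we have $\KL(\widehat P_x\|P^\circ_x)\le w(x)/4$ for all $x$ throughout the first $e^L$ episodes. Assume this event.

Let $\hel(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. This distance is at least the total variation distance, is at most $\sqrt{\KL(p\|p')}$, and does not increase under taking marginals. By the chain rule, the trajectory laws of a policy in $\widehat P$ and in $P^\circ$ satisfy
\begin{equation}\label{eq:hel}
\hel^2\le U/4.
\end{equation}
The total bonus of a trajectory lies in $[0,1]$. The triangle inequality in $\ell_2$ thus gives $|\sqrt{U^\circ}-\sqrt U|\le\hel$, and so $U/4\le U^\circ\le3U$.

An unknown triple has bonus $1/H$, so the probability of meeting one is at most $HU^\circ$. Hence
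\begin{equation}\label{eq:coarse}
0\le V-V^\circ\le H^2U^\circ,\qquad |V-\widehat V|\le\tfrac12H\sqrt U+3H^2U.
\end{equation}
This proves (iii). By Jensen's inequality, \eqref{eq:coarse} also holds for mixtures.

\textbf{2. Safety:} Only the policies $\sigma$ need checking. We have $\hat q^\sigma=(1-p)\hat q^b+p\hat q^\pi$, so $v\le U(\sigma)\le2v$. Also $v\le p\le v/u\le1/2$.

Fix a cost with threshold $\alpha$. Let $f_h$ be the cost-to-go of $b$ in $P^\circ$, and define
\[
G_h(s)=\sum_a\pi_h(a|s)\big(c(h,s,a)+P^\circ_{h,s,a}f_{h+1}\big)-f_h(s)\in[-H,H].
\]
Telescoping gives
\begin{equation}\label{eq:pd}
V^\circ(\sigma)-V^\circ(b)=\sum_{h,s}q_h^{\circ\sigma}(s)\,\omega_h(s)G_h(s).
\end{equation}
We replace $q^{\circ\sigma}$ by $\hat q^\sigma$ in this sum. For nonnegative numbers, $|q-\hat q|\le2\sqrt{\hat q}\,|\sqrt q-\sqrt{\hat q}|+(\sqrt q-\sqrt{\hat q})^2$. Moreover $\hat q_h^\sigma\omega_h=p\hat q_h^\pi$. Cauchy--Schwarz and \eqref{eq:hel} therefore give, for each $h$,
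\[
\sum_s|q_h^{\circ\sigma}(s)-\hat q_h^\sigma(s)|\,\omega_h(s)\le\sqrt{2pv}+v/2\le2\sqrt{pv}.
\]
So the replacement changes \eqref{eq:pd} by at most $2H^2\sqrt{pv}$. After it, the sum equals
\[
p\Big(\widehat V(\pi)-V^\circ(b)+\sum_x\hat q^\pi(x)(P^\circ_x-\widehat P_x)f_{h+1}\Big).
\]
Here $\widehat V(\pi)\le\alpha+H\sqrt{U(\pi)}$, and the last sum is at most $H\sum_x\hat q^\pi(x)\sqrt{w(x)}\le H\sqrt{HU(\pi)}$. Finally, $p\sqrt{U(\pi)}=\sqrt{pv}$, and $V(\sigma)-V^\circ(\sigma)\le6H^2v$ by \eqref{eq:coarse}. Altogether,
\[
V(\sigma)\le(1-p)(\alpha-\gamma)+p\alpha+10H^2\sqrt{pv}\le\alpha-\frac\gamma2+\frac{10H^2v}{\sqrt u}\le\alpha.
\]

\textbf{3. Number of episodes:} Each played policy has $U\ge v$. The expected bonus collected in its episode is thus at least $U^\circ\ge v/4$. The successive visits to a triple occur at counts $0,1,2,\dots$, so the total bonus of $K\le e^L$ episodes is at most $HSA(1+4\beta(1+L))$. By \eqref{eq:mart}, $K=O(HSA\beta L/v)$. For large $C_0$ this is below $e^L/2$, and the failure probabilities sum to at most $\delta/4$. So the procedure stops within the claimed bound.

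\textbf{4. Coverage:} At termination, $U(b)\le u/2$ and $U\le u$ on $\mathcal C$. Suppose that a feasible mixture has $U>u$. Mixing it with $b$ yields a feasible mixture with $u<U\le2u$. By \eqref{eq:coarse}, its empirical costs are at most
\[
\alpha_j+H\sqrt u\,\big(1/\sqrt2+6H\sqrt u\big)\le\alpha_j+H\sqrt u.
\]
The Markov policy with the same occupancy measure in $\widehat P$ then lies in $\mathcal C$ and has $U>u$, a contradiction. Thus $U\le u$ on feasible mixtures. Claim (i) follows from $U^\circ\le3U$, and (ii) from \eqref{eq:coarse}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eval}]
For a fixed policy, or for $\pi^\lambda$ with fixed $\lambda$, the vector $\widetilde V_{h+1}$ depends only on samples from steps after $h$. It is therefore independent of $\widetilde P_{h,s,a}$.

By \eqref{eq:soft}, $\|Q^\lambda-Q^{\lambda'}\|_\infty\le H\|\lambda-\lambda'\|_1$. The action distributions then differ by at most $2H\|\lambda-\lambda'\|_1/\tau$ in $\ell_1$, and the value vectors by at most $2H^3\|\lambda-\lambda'\|_1/\tau$ in $\ell_\infty$. A grid of at most $e^{2kL}$ multipliers thus approximates all these vectors to within $e^{-L}\le1/M(x)$.

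For one triple and one vector $f$ independent of its samples, Bernstein's inequality bounds $|(\widetilde P_x-P^\circ_x)f|$ by $\sqrt{\iota\Var_{P_x^\circ}(f)/M(x)}+H\iota/(3M(x))$, except with probability $2e^{-4kL}$. Take a union bound over the grid, the two fixed policies, the triples, and the reward and costs. Passing from the grid to any $\lambda$ adds at most $(2+\sqrt\iota)/M(x)$. So for all policies in the statement and all known $x$,
\[
|(\widetilde P_x-P_x^\circ)\widetilde V_{h+1}|\le\sqrt{\frac{\iota\Var_{P^\circ_x}(\widetilde V_{h+1})}{M(x)}}+\frac{H\iota}{M(x)}.
\]
At unknown $x$ the left side is zero.

Let $D=\sum_xq^{\circ\pi}(x)|(\widetilde P_x-P_x^\circ)\widetilde V_{h+1}|$. Telescoping gives $|V^\circ-\widetilde V|\le D$. We bound the variances by a total variance argument, as in \citet{azar}. Write $\widetilde Q(x)=l(x)+\widetilde P_x\widetilde V_{h+1}$. Shifting the time index and applying Jensen's inequality gives
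\[
\sum_xq^{\circ\pi}(x)\Var_{P_x^\circ}(\widetilde V_{h+1})\le\sum_xq^{\circ\pi}(x)\big(\widetilde Q(x)^2-(P_x^\circ\widetilde V_{h+1})^2\big)\le2H(H+D).
\]
By Cauchy--Schwarz,
\[
D\le\sqrt{2\iota WH(H+D)}+H\iota W\le H\sqrt{2\iota W}+D/2+2H\iota W.
\]
Rearranging proves the claim.
\end{proof}

\section{Can the Cubic Rate Be Improved? (Section~\ref{sec:lower})}\label{app:lower}

Auxiliary notation in this appendix is independent of that in Section~\ref{sec:upper} and Appendix~\ref{app:upper}. Write $n=3m+3$ and $H'=\lfloor H/2\rfloor$, and set
\[
T=\Big\lfloor\frac{H}{m^{12}\eps}\Big\rfloor\ge m^2,\qquad \eta=\frac1{mT},\qquad \kappa=\frac1{m^3T},\qquad \kappa'=\frac\kappa{m^4},\qquad \eps'=\frac\kappa{m^6}.
\]
In case (a), let $Q=\lfloor A/2\rfloor$ and $\theta=1$. In case (b), let $Q=\lfloor A/m\rfloor$ and $\theta=4\zeta/H'\le1$. In both cases $Q\ge2$.

Asymptotic notation refers to $m\to\infty$ and is uniform in the other parameters. Taking $C$ large makes $m$ large. It also makes a term $e^{-\Omega(m)}$ smaller than any prescribed inverse polynomial in $m,H,S,A,T,1/\theta$. We call such terms \emph{negligible}.

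\subsection{A one-step game}

\textbf{Players and keys:} There are three \emph{registers}, numbered $0,1,2$, of $m$ players each. Every register player chooses a symbol in $\{0,1\}\times[Q]$, and $x$ denotes their joint choice. Two \emph{mode players} choose bits $w_1,w_2$. The last player is the \emph{leader}, whose action matters only in case (b).

For $t=0,\dots,T$, the \emph{key} $z_t$ is a string in $(\{t\bmod2\}\times[Q])^m$. It belongs to register $t\bmod3$. Note that $z_t$ and $z_{t+3}$ differ in every position. The keys are \emph{separated} if any two keys of the same register differ in at least $0.4m$ positions. By Hoeffding's inequality, independent uniform keys are separated except with negligible probability.

Let $d_t(x)$ be the fraction of positions in which register $t\bmod3$ differs from $z_t$, and set $d_{-1}=d_{T+1}=1$. We say that $x$ \emph{holds} $t$ if $d_t(x)\le0.1$. Let $y(x)$ indicate that $x$ holds two consecutive keys, and let $\sigma(x)$ indicate that it holds $0$ and $1$.

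If $y(x)=1$, let $u$ be the largest $t$ such that $t-1$ and $t$ are held. Let $\ell$ be the smallest $t$ such that $t$ and $t+1$ are held. Define the \emph{height} $\psi\in[0,1]$ by
\[
\psi=\frac{\psi^++\psi^-}{4T},\qquad \psi^+=2u-d_u-\min\{d_{u+1},0.15\},\qquad \psi^-=2\ell+d_\ell+d_{\ell-1}.
\]
If $y(x)=0$, set $\psi=0$. Because of the truncation at $0.15$, the height gives no direction towards a distant next key.

\textbf{Payoffs:} The main part of the payoff is
\[
F=\begin{cases}
-\eta(d_0+d_1)&\text{if }w_1+w_2=0,\\
-1+2\sigma+y\,(2-\psi)/4&\text{if }w_1+w_2=1,\\
-2+y\,(20+\psi/4)&\text{if }w_1+w_2=2.
\end{cases}
\]
We also define three functions $B,B',I$ with values in $[0,1]$. They vanish unless $y=1$ and $u<T$. In that case, let $B=1-d_{u+1}$. In case (b), the leader chooses $(j,a)\in[m]\times[Q]$, which \emph{proposes} the symbol $o=((u+1)\bmod2,\,a)$ to player $j$ of register $(u+1)\bmod3$. Writing $x_j$ for that player's symbol, let
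\[
I=\mathbf 1\{x_j=o\},\qquad B'=B+\tfrac1m\mathbf 1\{o=z_{u+1,j}\ne x_j\}.
\]

\begin{lemma}[Equilibria reveal the last key]\label{lem:game}
Let the keys be separated. Suppose that either
\begin{enumerate}[label=(\alph*)]
\item every player has payoff $F+\kappa B$; or
\item player $i$ has payoff $F+\kappa'I+\kappa_iB'$, where all $\kappa_i\in[0,\kappa/2]$ and the leader has $\kappa_i\ge\kappa/m^2$.
\end{enumerate}
Then every mixed $\eps'$-Nash equilibrium satisfies $\E d_T<0.05$.
\end{lemma}

We prove this lemma in Section~\ref{app:aux}.

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{1. The Markov game:} We place many copies of the one-step game in front of absorbing states, as is usual for single-agent lower bounds \citep{domingues}. Scaling the cost by $\zeta/H$ follows \citet{vaswani}.

There are $S-5$ \emph{game states}, one \emph{brake state}, and four absorbing states $(b_r,b_c)\in\{0,1\}^2$. At steps $H'+1,\dots,2H'$, the state $(b_r,b_c)$ gives reward $b_r$ and cost $b_c$. All other rewards and costs are zero. The initial state is the brake state with probability $1/2$, and otherwise a uniform game state.

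A \emph{gadget} is a pair $g=(h,s)$ of a step $h\le H'$ and a game state. There are $J=H'(S-5)$ gadgets, each carrying a copy of the one-step game with its own keys. In case (b), we assign the roles so that every agent leads at least $J/(2n)$ gadgets. This is possible because $J\ge n$. Surplus actions duplicate existing ones.

From a gadget, the process moves to a uniform game state with probability $1-1/H'$. Otherwise it is absorbed. From the brake state it is absorbed at once, and there each agent $i$ chooses a bit $e_i$. On absorption, $b_r$ and $b_c$ are independent with the following means:
\[
\begin{array}{l|cc}
&\E b_r&\E b_c\\\hline
\text{(a), gadget}&\frac12+(F+\kappa B)/100&0\\
\text{(a), brake}&0&0\\
\text{(b), gadget}&\frac12+(F+\kappa'I)/100&\frac12-\theta\kappa B'/800\\
\text{(b), brake}&\frac1n\sum_ie_i&\frac12+\theta\big(\prod_ie_i-\frac12\big)
\end{array}
\]
All remaining transitions are self-loops. Only the transitions depend on the keys.

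Absorption occurs from gadget $g=(h,s)$ with probability $\omega_g/2$, where $\omega_g=(1-1/H')^{h-1}/J\in[1/(3J),1/J]$. In case (b), set $\alpha=\frac{H'}4(1+\sum_g\omega_g)$. With $q_i=\E e_i$, we get
\begin{equation}\label{eq:cost}
V^c-\alpha=2\zeta\Big(\prod_iq_i-\frac12-\frac\kappa{800}\sum_g\omega_g\E B_g'\Big).
\end{equation}
Any agent can therefore secure slack $\zeta$ by choosing $e_i=0$, whatever the keys and the other policies are. This verifies Assumption~\ref{ass:slater} and supplies the policies in the last sentence of the theorem.

\textbf{2. A Nash policy solves many gadgets:} Suppose that the keys of every gadget are separated, and let $\vpi$ be an $\eps$-Nash policy. We claim that
\begin{equation}\label{eq:many}
\E d_T<0.05\quad\text{in at least }J/(4n)\text{ gadgets}.
\end{equation}

Consider case (b). Linear programming duality for agent $i$'s CMDP gives $\lambda_i\ge0$ such that the best feasible reward equals $\max_{\pi_i'}[V^r+\lambda_i(\alpha-V^c)]$. Choosing $e_i=0$ shows that $\lambda_i\zeta\le H'$, so $\nu_i:=\lambda_i\theta\le4$. Since $\vpi$ is feasible, $\pi_i$ maximizes $V^r-\lambda_iV^c$ to within $\eps$. Up to an additive constant, this objective is
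\begin{equation}\label{eq:lag}
\frac{H'}2\Big(\frac1n\sum_jq_j-\nu_i\prod_jq_j\Big)+\frac{H'}{200}\sum_g\omega_g\,\E\Big[F_g+\kappa'I_g+\frac{\nu_i\kappa}8B_g'\Big].
\end{equation}
Each term can be optimized separately.

By \eqref{eq:cost}, $\prod_jq_j\le3/4$, so some agent $i^*$ has $1-q_{i^*}\ge1/(4n)$. If $\nu_{i^*}<1/(2n)$, then setting $q_{i^*}=1$ raises \eqref{eq:lag} by at least $H'/(16n^2)>\eps$. Hence $\nu_{i^*}\ge1/(2n)$. The gadgets led by $i^*$ thus have the payoffs of Lemma~\ref{lem:game}(b), with $\kappa_i=\nu_i\kappa/8$.

In case (a), $V^r$ equals $\frac{H'}{200}\sum_g\omega_g\E[F_g+\kappa B_g]$ up to a constant. All gadgets then have the payoffs of Lemma~\ref{lem:game}(a).

In both cases, each agent's best-response gains in the gadgets, weighted by $\omega_g$, sum to at most $200\eps/H'$. Since $\eps'\ge m^3\eps/H$, the number of gadgets that are not in $\eps'$-equilibrium is $O(nJ/m^3)\le J/(4n)$. Lemma~\ref{lem:game} now gives \eqref{eq:many}.

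\textbf{3. Keys are found in order:} Draw all keys independently and uniformly. We may assume $N\le H^5SA/(\eps^3\theta^2)$, since otherwise the theorem holds.

Call a sample at a gadget a \emph{query} if it is absorbed. Absorption is decided by an independent coin, and all other samples have laws that do not depend on the keys. When the algorithm stops, we add one query per gadget, with actions drawn from the output policy. By Markov's inequality, there are at most $10N/H'+J$ queries with probability at least $0.9$.

A query \emph{sees} key $t$ if $d_t(x)\le0.15$. A query that is independent of $z_t$ sees it with probability at most $e^{-m/5}$, by Hoeffding's inequality.

Define an \emph{ideal experiment} in which each gadget has a counter $t_g$, initially $2$. When a query arrives, the counter increases by one if the query sees key $t_g$. The query is then answered with $y,\sigma,u,\ell,\psi$ computed as if $d_t=1$ for all $t\ge t_g$. The functions $B$ and $B'$ still use the true key $z_{u+1}$. An answer thus does not depend on keys beyond the counter. It depends on $z_{t_g}$ only through $B$ or $B'$.

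In the ideal experiment, the keys beyond the counter are independent of the history. The probability that any query sees one of them on arrival is therefore negligible. Until that happens, the real and the ideal answers have the same law. So we can couple the two experiments to agree except with negligible probability.

For $2\le t\le T$, \emph{phase} $(g,t)$ consists of the queries at $g$ that are answered while $t_g=t$. It is \emph{completed} when the counter passes $t$. If $\E d_T<0.05$ in a gadget, then its final query sees key $T$ except with negligible probability. By \eqref{eq:many}, with probability at least $2/3-o(1)$, at least $J(T-1)/(4n)$ phases are completed.

\textbf{4. Each key is expensive:} Let $N_0=\lfloor QT^2/\theta^2\rfloor$. Call a phase \emph{short} if it is completed after at most $N_0$ answers.

Fix $(g,t)$, and condition on all keys except this gadget's $z_t$. Modify the ideal experiment so that $t_g$ never passes $t$, and stop it on arrival of the next query at $g$ after $N_0$ answers in this phase. The probability that the phase is short equals the probability, in the modified experiment, that a query arriving while $t_g=t$ sees key $t$.

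Compare this with a reference experiment that also replaces $B$ and $B'$ by zero at $g$ whenever $u=t-1$. Its transcript is independent of $z_t$. There, the event has probability at most $N_0e^{-m/5}$, which is negligible.

An answer differs between the two experiments in only one Bernoulli variable. Its two means lie in $[1/4,3/4]$ and differ by at most $\theta\kappa B$ in case (a), or $\theta\kappa B'$ in case (b). The KL divergence is at most six times the squared difference. For a fixed query with $u=t-1$, both $B^2$ and $B'^2$ have mean at most $2/Q$ over $z_t$. By the chain rule, the divergence of the reference transcript from the modified one, averaged over $z_t$, is at most
\[
12N_0\theta^2\kappa^2/Q\le12/m^6.
\]
By Pinsker's inequality, a phase is short with probability $O(m^{-3})$.

\textbf{5. Conclusion:} By Markov's inequality, with probability $1-o(1)$ there are at most $J(T-1)/(8n)$ short phases. Different phases contain different queries. The events above hold together with probability at least $2/3-0.1-o(1)>0$, so
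\[
\frac{10N}{H'}+J\ge\frac{J(T-1)N_0}{8n}.
\]
Therefore
\[
N=\Omega\Big(\frac{H^2SQT^3}{n\theta^2}\Big)=\Omega\Big(\frac{H^5SA}{n^{38}\eps^3\theta^2}\Big).
\]
Substituting $\theta$ proves both parts.\qed

\subsection{Proofs of auxiliary lemmas}\label{app:aux}

Fix separated keys and a product distribution on the actions. Write $\bar d_t=\E d_t$, $Y=\E y$ and $\Sigma=\E\sigma\le Y$.

Call $x$ \emph{typical} if $|d_t(x)-\bar d_t|\le0.01$ for all $t$. By Hoeffding's inequality, atypical profiles have negligible probability. Call $x$ \emph{good} if it differs from a typical profile in at most one position. Call key $t$ \emph{near} if $\bar d_t\le0.12$. A good profile holds only near keys, and it has $d_t\le0.14$ for every near $t$.

By separation, each register has at most one near key. If $Y\ge0.01$, some typical profile has $y=1$. The near keys then contain exactly one maximal run $t_-,\dots,t_+$ of two or more consecutive indices, and its length is two or three.

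A \emph{$t$-move} changes one symbol of register $t\bmod3$ that disagrees with $z_t$ to the symbol of $z_t$. There are $md_t(x)$ such moves at $x$. A $t$-move lowers $d_t$ by $1/m$, cannot lower $d_{t\pm3}$, and does not affect the other registers.

\begin{lemma}[Effect of a move]\label{lem:moves}
Let $Y\ge0.01$, and consider a $t$-move from a typical profile $x$.
\begin{enumerate}[label=(\roman*)]
\item If $t$ is near, then $y$ and $\sigma$ do not decrease. If also $y(x)=1$, then $\psi$ changes by at most $2/T$.
\item Let $y(x)=1$. If $t=t_+$, then $\psi$ rises by at least $1/(4mT)$. If $t=t_-$, it falls by at least $1/(4mT)$.
\item Let $\bar d_{t_-}<0.05$ and $t=t_--1\ge0$. Then $y$ and $\sigma$ are unchanged. If $y(x)=1$, then $\psi$ falls by at least $1/(4mT)$.
\item Let $\bar d_{t_+}<0.05$ and $t=t_++1\le T$. A good profile has $y=1$ exactly when it holds $t_+-1$, and then $u=t_+$. The move leaves $y$ unchanged and does not decrease $\psi$.
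\end{enumerate}
\end{lemma}

\begin{proof}
We have $\psi^+\in[2u-0.25,2u]$ and $\psi^-\in[2\ell,2\ell+1.1]$. So a change of $u$ or $\ell$ changes the corresponding term by at least $0.9$ in the same direction. On good profiles with $y=1$, we have $t_-\le\ell<u\le t_+$.

(i) The moved register has no other near key, so no held key is lost. Each of $u$ and $\ell$ changes by at most one.

(ii) A $t_+$-move can only add $t_+$ to the held keys, so $\ell$ is unchanged. The only distance in $\psi^-$ that it can affect is $d_{t_+-3}$, so $\psi^-$ does not decrease. Either $u$ increases, or it stays at $t_+$ or at $t_+-1$. In the latter cases $\psi^+$ rises by $1/m$, because $d_{t_+}<0.15$.

Similarly, a $t_-$-move leaves $u$ unchanged and affects $\psi^+$ only through $d_{t_-+3}$. So $\psi^+$ does not increase. Either $\ell$ decreases, or it stays at $t_-$ or at $t_-+1$, and then $\psi^-$ falls by $1/m$.

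(iii) Every good profile holds $t_-$. It has $y=1$ exactly when it holds $t_-+1$, and then $\ell=t_-$. The move touches neither of these two registers, so $y$ is unchanged. Keys $0$ and $1$ are not both near, so $\sigma=0$ before and after. If $y=1$, the move lowers $\psi^-$ by $1/m$. It cannot lower $d_{t_-+2}$, so neither $u$ nor $\psi^+$ increases.

(iv) Every good profile holds $t_+$, which gives the claims about $y$ and $u$. The move lowers $d_{u+1}$, so $\psi^+$ does not decrease. It cannot lower $d_{t_+-2}$, so neither $\ell$ nor $\psi^-$ decreases.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Every payoff exceeds $F$ by a function with values in $[0,\kappa]$. So in an $\eps'$-Nash equilibrium, no player can raise $\E F$ by more than $2\kappa$.

The \emph{$t$-sweep} consists of the $m$ unilateral deviations in which one player of register $t\bmod3$ switches to its symbol in $z_t$. The \emph{gain} of a function $f$ under the sweep is the sum of the $m$ changes in $\E f$. Equivalently, it is the expected sum of the changes in $f$ over all $t$-moves. Thus
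\begin{equation}\label{eq:sweep}
\text{under any sweep, the gain of $F$ is at most }2m\kappa=o(\eta).
\end{equation}
We omit the negligible contributions of atypical profiles to gains.

We use one consequence of the Efron--Stein inequality. Let $f$ be a nondecreasing Boolean function of independent bits. Then the increases in $\E f$ from setting one bit to $1$, summed over the bits, are at least $\Var f$. Indeed, suppose that bit $j$ has mean $s_j$ and is pivotal with probability $v_j$. Its increase is $(1-s_j)v_j$, while Efron--Stein gives $\Var f\le\sum_js_j(1-s_j)v_j$. Below, the bits record agreement with the swept keys.

Let $p_i=\E w_i$, $p=\max\{p_1,p_2\}$ and $\rho_j=\Pr[w_1+w_2=j]$. Averaged over the mode bits, $F$ equals, up to a constant,
\begin{equation}\label{eq:avg}
-\rho_0\eta(d_0+d_1)+2\rho_1\sigma+y(a+b\psi),\qquad a=\frac{\rho_1}2+20\rho_2,\quad b=\frac{\rho_2-\rho_1}4.
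\end{equation}
Here $a+b\psi\ge(\rho_1+\rho_2)/4\ge p/4$.

Let $F_j$ be the mean of $F$ when $w_1+w_2$ is set to $j$. If one mode player chooses $1$ with probability $s$, the other's advantage in $F$ of $1$ over $0$ is $D(s)=(1-s)(F_1-F_0)+s(F_2-F_1)$. We have
\begin{equation}\label{eq:mode}
\begin{aligned}
-1+2\Sigma&\le F_1-F_0\le-1+2\Sigma+Y/2+2\eta,\\
-1+17.5Y&\le F_2-F_1\le-1+20.25Y.
\end{aligned}
\end{equation}
In particular, if $\Sigma\ge0.6$, then $D\ge0.2$ everywhere. Hence
\begin{equation}\label{eq:start}
\Sigma\ge0.6\quad\Longrightarrow\quad p_1,p_2\ge1-10\kappa.
\end{equation}

\textbf{1. We have $p>0.01$:} Suppose not. By \eqref{eq:start}, $\Sigma<0.6$, so $\bar d_0+\bar d_1\ge0.04$. Under the $0$-sweep and the $1$-sweep together, the first term of \eqref{eq:avg} gains at least $0.03\eta$.

If $\Sigma\le0.1$, then \eqref{eq:mode} gives $D(s)\le-0.1$ for $s\le0.01$, so $p=O(\kappa)$. The other terms of \eqref{eq:avg} then lose only $O(m\kappa)=o(\eta)$.

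If $0.1<\Sigma<0.6$, then keys $0$ and $1$ are near. The second term gains at least $2\rho_1\Sigma(1-\Sigma)\ge0.18\rho_1$. Since $\rho_2\le\rho_1$, Lemma~\ref{lem:moves}(i) shows that the third term loses at most $O(m|b|/T)=O(\rho_1/m)$.

Both cases contradict \eqref{eq:sweep}.

\textbf{2. We have $Y\ge0.9$:} If $Y\le0.01$, then $D\le-0.7$ everywhere. This forces $p=O(\kappa)$, contrary to step 1. So $Y>0.01$.

Apply the sweeps for $t_-,\dots,t_+$. On good profiles, $y$ agrees with the indicator of holding two consecutive keys of this run, which is nondecreasing in the agreement bits. So $y$ gains at least $Y(1-Y)$. By Lemma~\ref{lem:moves}(i) and \eqref{eq:avg}, $F$ gains at least
\[
Y(1-Y)/400-O(m/T)-O(\eta).
\]
By \eqref{eq:sweep}, $Y(1-Y)=o(1)$. Hence $Y\ge0.9$.

\textbf{3. We have $p>1/4$:} Suppose not. Then $\rho_1-\rho_2=p_1+p_2-3p_1p_2\ge p$, so $b\le-1/400$.

If $\bar d_{t_-}\ge0.05$, use the $t_-$-sweep. If $\bar d_{t_-}<0.05$ and $t_-\ge1$, use the $(t_--1)$-sweep, and note that $t_--1$ is not near. In either case a typical profile admits at least $0.04m$ moves. By Lemma~\ref{lem:moves}(i)--(iii), none of them decreases $y$ or $\sigma$, and each lowers $\psi$ by at least $1/(4mT)$ when $y=1$. So $F$ gains $\Omega(1/T)-O(\eta)$, contrary to \eqref{eq:sweep}.

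In the remaining case, $t_-=0$ and $\bar d_0<0.05$. Then $\sigma=y$ on typical profiles, so $\Sigma\ge0.6$. This contradicts \eqref{eq:start}.

\textbf{4. We have $\bar d_{t_+}<0.05$:} By \eqref{eq:mode} and step 2, $D(s)\ge2$ for $s\ge1/4$. The advantage in the actual payoff is then at least $1$. Applying this to one mode player and then to the other gives $p_1,p_2\ge1-\eps'$. So, averaged over the mode bits and uniformly in $x$,
\begin{equation}\label{eq:top}
F=-2+y(20+\psi/4)+O(\eps').
\end{equation}
If $\bar d_{t_+}\ge0.05$, then by Lemma~\ref{lem:moves}(i)--(ii), $F$ gains $\Omega(1/T)-O(m\eps')$ under the $t_+$-sweep. This contradicts \eqref{eq:sweep}.

\textbf{5. We have $t_+=T$:} Suppose not, and consider the $t$-sweep for $t=t_++1$. This key is not near, so $\bar d_t>0.12$. By Lemma~\ref{lem:moves}(iv) and \eqref{eq:top}, $F$ gains at least $-O(m\eps')$. On the other hand, the actual payoff gains of the $m$ deviating players sum to at most $m\eps'=\kappa'/m$. It therefore suffices to show that the remaining payoff terms gain $\Omega(\kappa')$ in total. By Lemma~\ref{lem:moves}(iv), on good profiles $y$ agrees with a variable that is independent of the swept register and of the leader.

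In case (a), $\kappa B$ gains $\kappa Y\bar d_t\ge0.1\kappa$, as required.

In case (b), let $f_j$ be the probability that player $j$ of the swept register disagrees with $z_{t,j}$. Then $f_{\max}=\max_jf_j>0.12$. Let $\xi_j$ be the probability that the leader proposes $z_{t,j}$ to player $j$.

The leader's action affects its payoff only through $\kappa'I$ and through a term of mean $\kappa_i\frac Ym\sum_j\xi_jf_j$. It could put all its mass on the correct symbol for a player attaining $f_{\max}$. Hence
\[
f_{\max}-\sum_j\xi_jf_j=O\Big(\frac{m(\eps'+\kappa')}{\kappa/m^2}\Big)=O(1/m).
\]
It follows that $\sum_j\xi_jf_j\ge0.12-o(1)$ and $\sum_j\xi_j=1-o(1)$.

Under the sweep, the correct proposals contribute $Y\sum_j\xi_jf_j$ to the gain of $I$. The incorrect ones lose at most $1-\sum_j\xi_j$. So $\kappa'I$ gains at least $0.1\kappa'$. Finally, no $t$-move from a typical profile decreases $B'$: its first term rises by $y/m$, and its second falls by at most $y/m$. The terms $\kappa_iB'$ therefore lose nothing, whatever the coefficients $\kappa_i\ge0$ are. This gives the contradiction in case (b).

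Steps 4 and 5 together give $\bar d_T<0.05$.
\end{proof}

\end{document}
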